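\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\tE}{\widetilde{\mathsf{E}}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TT}{\mathbb{T}}
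\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[When does sensor fusion lose the common manifold?]{When does kernel-based sensor fusion lose a manifold that each sensor still sees?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limits of the leading eigenpairs of alternating diffusion (AD) and nonparametric canonical correlation analysis (NCCA) when two sensors observe $n$ uniform samples of one circle in high dimensional Gaussian noise. The bandwidth equals the dimension and the signal-to-noise ratios are of order $n^\zeta$. Each sensor alone recovers the Laplacian of the circle for all $1<\zeta<3$. If the sensors have different gains, AD does so exactly when $\zeta<5/2$. At $\zeta=5/2$ it converges to the generator of Brox's diffusion in a Brownian potential, with an explicit coupling constant, and the limit has non-real eigenvalues with positive probability. For $\zeta>5/2$ its spectral gap is stretched exponentially small, its leading eigenvectors become step functions, and its stationary distribution collapses to a point. NCCA breaks down earlier, at $\zeta=9/5$, where its limit is a Schr\"odinger operator with white noise potential. The proofs rest on an exact reduction of both matrices to second order differential operators.
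\end{abstract}
\maketitle

\section{Introduction}

Sensor fusion aims to extract what several simultaneous recordings of a system have in common. Two widely used kernel methods for this task are alternating diffusion (AD) \cite{LT,TW} and nonparametric canonical correlation analysis (NCCA) \cite{MWL}. Given aligned point clouds $\{\mathbf x_i\}_{i=1}^n\subset\RR^{p_1}$ and $\{\mathbf y_i\}_{i=1}^n\subset\RR^{p_2}$, a constant $\upsilon>0$ and bandwidths $h_1,h_2$, set
\[
\Wb_1(i,j)=e^{-\upsilon\|\mathbf x_i-\mathbf x_j\|^2/h_1},\qquad
\Wb_2(i,j)=e^{-\upsilon\|\mathbf y_i-\mathbf y_j\|^2/h_2}.
\]
Let $\Db_k$ be the diagonal matrix of row sums of $\Wb_k$, and let $\Ab_k=\Db_k^{-1}\Wb_k$. The AD and NCCA matrices are
\[
\Ab=\Ab_1\Ab_2,\qquad \Nb=\Ab_1\Ab_2^\top .
\]
Their leading eigenvectors serve as coordinates on the common manifold.

Ding and Wu \cite{DW} analyzed these matrices for $p_k\asymp n$ and signal-to-noise ratios (SNRs) of order $n^\zeta$. With the classic bandwidth $h_k=p_k$, noise dominates for $\zeta<1$. For $\zeta>3$ the kernel is too narrow and the matrices approach the identity. In between, they compare $\Ab$ and $\Nb$ in operator norm with matrices built mainly from the clean samples. Such a comparison does not say what the leading eigenpairs are.

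On a curve, $1<\zeta<3$ is the range in which the kernel is local and still covers a growing number of samples, so each sensor should work on its own. We ask whether fusion can fail there. \emph{If $\Ab_1$ and $\Ab_2$ both recover the same manifold, must their product recover it?} The answer is no, even for a uniformly sampled round circle. We locate the thresholds and identify what the algorithms compute instead.

\subsection{Some related works}

For one sensor, spectral convergence on clean data is well developed; see \cite{GGHS}. High dimensional noise is treated in \cite{DW2}. For two sensors, the null case is studied in \cite{DW1} and the nonnull case in \cite{DW}, where AD and NCCA obey the same theorems. Pointwise limits of AD and of its landmark version are derived in \cite{TW,YWTT}. In \cite{DW,YWTT}, self-adjointness of those limits is the reason given for expecting well behaved eigenpairs. The recent work \cite{DSW} proves bias, variance and robustness estimates for a multiview construction that normalizes after multiplying. To our knowledge, no threshold for spectral consistency of $\Ab$ or $\Nb$ within $1<\zeta<3$ has been published, nor any random differential operator as their limit.

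The limits that we find are classical. Sinai \cite{Sinai} discovered the trapping of a one dimensional walk in a random environment, and Brox \cite{Brox} studied its continuous analogue. Convergence of weakly disordered nearest neighbor walks to Brox's diffusion is shown in \cite{Seig,GGT}. The small eigenvalues of Sinai's walk are analyzed in \cite{BF}. For walks with longer jumps, Bolthausen and Goldsheid \cite{BG} construct a potential from a Riccati type recursion, and our Lemma \ref{lem_fact} is in that spirit. It is known in physics that disorder combined with driving out of equilibrium produces a random force; see \cite{HL} for ratchets and \cite{BWKKS} for active particles. In our problem no force is put into the model. We have to show that random sampling creates one, and find its size.

The Schr\"odinger operator with white noise potential is constructed in \cite{FN}. It was recently obtained as the edge limit of band random graphs at bandwidth $n^{3/5}$ \cite{band}. Our NCCA threshold corresponds to the same number of neighbors and has the same type of limit, although the matrix is different and is not symmetric.

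\subsection{An overview of our results}

The circle is $L\asymp n^{(\zeta-1)/2}$ kernel widths long, and one width holds about $K=n/L$ samples. Theorem \ref{thm_single} shows that a single sensor is consistent for all $1<\zeta<3$.

Our main result is Theorem \ref{thm_AD}. Each $\Ab_k$ is reversible, but alternating two kernels of different widths turns the fluctuations of the sampling density, of size $K^{-1/2}$, into a drift. The linear and quadratic parts of this drift are derivatives of small functions and do not accumulate. The cubic part does accumulate, and builds a Brownian potential of height $\sqrt{L/K^3}\asymp n^{\zeta-5/2}$. Thus AD fails while each sample still has $n^{1/4}$ neighbors.

Theorem \ref{thm_NCCA} treats NCCA. The rows of $\Nb$ do not sum to one, and the quadratic part of the defect acts as a Schr\"odinger potential of strength $L^{3/2}/K\asymp n^{(5\zeta-9)/4}$. Consequently, for $9/5\le\zeta<5/2$, AD is consistent and NCCA is not.

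\vspace{6pt}
\noindent{\bf Conventions.} An event holds with high probability if its probability is $1-\OO(n^{-D})$ for every $D$. We write $X\prec Y$ or $X=\OO_\prec(Y)$ if, for every $\epsilon>0$, $|X|\le n^\epsilon Y$ with high probability. Put $\TT=\RR/\mathbb Z$ and $\hat h(\omega)=\int h(x)e^{-\ii\omega\cdot x}\dd x$. Throughout, $B$ is a standard Brownian motion. Unless stated otherwise, a limit theorem means that $B$ and the datasets for all $n$ can be realized on one probability space so that the assertion holds almost surely. This gives convergence in distribution, and in probability when the limit is deterministic.

Section \ref{sec_frame} gives the model and the limiting operators. Sections \ref{sec_AD} and \ref{sec_NCCA} state the results, and Section \ref{sec_proofs} proves them.

\section{Mathematical framework and background}\label{sec_frame}

\subsection{Mathematical framework}

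Let $\theta_1,\dots,\theta_n$ be uniform on $\TT$, and let $\mathbf z_i\sim\mathcal N(0,I_{p_1})$ and $\mathbf w_i\sim\mathcal N(0,I_{p_2})$, all independent. With $\iota(\theta)=\sqrt2(\cos2\pi\theta,\sin2\pi\theta,0,\dots,0)$, the sensors record
\begin{equation}\label{eq_model}
\mathbf x_i=\sigma_1\iota(\theta_i)+\mathbf z_i,\qquad \mathbf y_i=\sigma_2\iota(\theta_i)+\mathbf w_i .
\end{equation}
This is the model of \cite{DW} with a circle as the common manifold. Define
\[
\tau_k=\frac{p_k}{32\pi^2\upsilon\sigma_k^2},\qquad L=(\tau_1+\tau_2)^{-1/2},\qquad s_k=L^2\tau_k,\qquad K=\frac nL .
\]
Then $s_1+s_2=1$, and $s_1=s_2$ exactly when the \emph{gains} $\sigma_k^2/p_k$ agree.

\begin{assu}\label{assu}
The model \eqref{eq_model} holds with $h_k=p_k\asymp n$ and $\sigma_k^2\asymp n^\zeta$ for a fixed $\zeta\in(1,3)$. The numbers $s_1,s_2$ do not depend on $n$.
\end{assu}

\subsection{Some background on operators with rough coefficients}\label{sec_rough}

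For real $V,Y\in C[0,1]$, consider the operator on $C(\TT)$ given by
\[
\cH_{V,Y}f=-e^{V}\big[(e^{-V}f')'+Y'f\big].
\]
We interpret it through a quasi-derivative, as in \cite{SS}. That is, $\cH_{V,Y}f=g$ means that $f\in C^1(\TT)$ and, for some $y\in C^1[0,1]$,
\begin{equation}\label{eq_system}
f'=e^V(y-Yf),\qquad y'=Yf'-e^{-V}g .
\end{equation}
Solving \eqref{eq_system} by its fundamental matrix shows that $\cH_{V,Y}+z$ is invertible exactly when a $2\times2$ determinant is nonzero. The inverse is then bounded from $C(\TT)$ to $C^1(\TT)$. It persists, and varies continuously in that norm, under uniformly small changes of $(V,Y)$.

The operator $-\cH_{V,0}$ generates a diffusion on $\TT$, which is Brox's diffusion when $V$ is a multiple of $B$. The operator $\cH_{0,Y}$ is symmetric. In both cases $\cH+1+\ii$ is invertible.

\begin{defn}
For $n\times n$ matrices $\mathcal A_n$, write $\mathcal A_n\rightsquigarrow\cH$ if the following holds for each bounded open $U\subset\mathbb C$ whose boundary misses the spectrum of $\cH$. Let $f_1,\dots,f_d$ be a basis of the generalized eigenspace of $\cH$ belonging to $U$. Then, for large $n$, $\mathcal A_n$ has exactly $d$ eigenvalues in $U$, counted with algebraic multiplicity, and their generalized eigenspace has a basis $u_1,\dots,u_d$ with $\max_{i,j}|u_j(i)-f_j(\theta_i)|\to0$.
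\end{defn}

\subsection{Two constants}

Put $a=e^{-s_1\omega^2}$ and $b=e^{-s_2\omega^2}$, and define the functions of $\omega$
\begin{equation}\label{eq_F}
F=\frac{(b-a)(1-b)}{1-ab},\qquad \widetilde F=\frac{(a-b)(1-a)}{1-ab},\qquad
\Theta=\frac{ab(1-a)(1-b)}{1-ab}.
\end{equation}
Let $\omega_1+\omega_2+\omega_3=0$, and let a subscript $l$ on $a,b,F,\widetilde F$ denote evaluation at $\omega_l$. For $\{i,j,l\}=\{1,2,3\}$ set
\begin{gather*}
X_l=(1-a_i)F_j+(1-a_j)F_i,\qquad \widetilde X_l=(1-b_i)\widetilde F_j+(1-b_j)\widetilde F_i,\\
\Psi=\sum_{l=1}^3\omega_l\,\frac{a_l(s_1+s_2b_l)X_l+b_l(s_2+s_1a_l)\widetilde X_l}{1-a_lb_l}.
\end{gather*}
Lemma \ref{lem_v} shows that $\Psi$ extends to a Schwartz function of $(\omega_1,\omega_2)$. Define $\kappa_A\geq0$ and $\kappa_N>0$ by
\[
\kappa_A^2=\frac1{6\pi^2}\int_{\RR^2}\Psi^2\,\dd\omega_1\dd\omega_2,\qquad
\kappa_N^2=\frac1\pi\int_\RR\Theta^2\,\dd\omega .
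\]

\section{Main results (I)--alternating diffusion}\label{sec_AD}

\subsection{One sensor, or two sensors with equal gains}

We begin with the benchmark.

\begin{thm}\label{thm_single}
Under Assumption \ref{assu}, $\tau_k^{-1}(I-\Ab_k)\rightsquigarrow-\partial^2$ for $k=1,2$. If $s_1=s_2$, then also $L^2(I-\Ab)\rightsquigarrow-\partial^2$.
\end{thm}

\subsection{Two sensors with different gains}

Order the eigenvalues $1=\lambda_1,\lambda_2,\dots$ of $\Ab$ by their distance from $1$. Let $\boldsymbol\pi$ be the stationary distribution of $\Ab$, and put
\[
\beta_n=\kappa_AL^2n^{-3/2}.
\]
In this theorem and its proof, $B$ is extended from $[0,1]$ to $\RR$ by $B(\theta+1)=B(\theta)+B(1)$.

\begin{thm}\label{thm_AD}
Suppose Assumption \ref{assu} holds and $s_1\ne s_2$. Then $\kappa_A>0$, so that $\beta_n\asymp n^{\zeta-5/2}$, and the following hold.
\begin{enumerate}
\item If $1<\zeta<5/2$, then $L^2(I-\Ab)\rightsquigarrow-\partial^2$.
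\item If $\zeta=5/2$ and $\beta_n\to\beta$, then
\[
L^2(I-\Ab)\rightsquigarrow\cH_{\beta B,0}=-e^{\beta B}\,\partial\,e^{-\beta B}\,\partial .
\]
With positive probability this operator has non-real eigenvalues.
\item If $5/2<\zeta<3$, then for every fixed $j\ge2$:
\begin{enumerate}
\item There is a random $c_j>0$ such that, for large $n$,
\[
c_j\le\frac1{\beta_n}\log\frac1{|1-\lambda_j|}\le\max_{[0,1]}B-\min_{[0,1]}B+\oo(1).
\]
\item There is a finite random set $\mathcal Z_j\subset\TT$ with the following property. If $\Ab u=\lambda_ju$ and $\|u\|_\infty=1$, then the oscillation of $u$ over the samples in any fixed closed arc disjoint from $\mathcal Z_j$ tends to $0$.
\item The measure $\sum_i\boldsymbol\pi(i)\delta_{\theta_i}$ converges weakly to $\delta_{\theta_*}$. Here $\theta_*\in\TT$ is the unique maximizer of $\max_{[\theta,\theta+1]}B-B(\theta)$.
\end{enumerate}
\end{enumerate}
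\end{thm}

In case (2) the leading eigenpairs stay random as $n\to\infty$, and the limit is not self-adjoint. In case (3), an AD embedding by finitely many leading eigenvectors, normalized as above, gathers almost all samples near finitely many points. AD thus reports clusters in a uniform circle, although each sensor alone embeds that circle correctly.

\section{Main results (II)--nonparametric canonical correlation analysis}\label{sec_NCCA}

Put $\beta_n'=\kappa_NL^{5/2}/n\asymp n^{(5\zeta-9)/4}$. In this section the gains may be equal.

\begin{thm}\label{thm_NCCA}
Under Assumption \ref{assu} there are deterministic numbers
\[
\rho_n=1+\frac{1+\oo(1)}{2\pi K}\int_\RR\Theta\,\dd\omega+\oo(L^{-2})
\]
for which the following hold.
\begin{enumerate}
\item If $1<\zeta<9/5$, then $L^2(\rho_nI-\Nb)\rightsquigarrow-\partial^2$.
\item If $\zeta=9/5$ and $\beta_n'\to\beta$, then $L^2(\rho_nI-\Nb)\rightsquigarrow\cH_{0,\beta B}=-\partial^2-\beta B'$.
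\item If $9/5<\zeta<3$, the Perron eigenvector $u$ of $\Nb$, normalized by $\max_iu(i)=1$, satisfies $n^{-1}\sum_iu(i)^2\to0$ in probability.
\end{enumerate}
\end{thm}

In case (1) the Perron eigenvector is asymptotically constant. In case (3) it is negligible outside a vanishing fraction of the samples.

\begin{rem}
Both transitions are caused by random sampling. The noise enters through the choice $h_k=p_k$, which ties the kernel width $1/L$ to the SNR, and the proofs also apply to clean data. In terms of that width, the thresholds are $n^{-2/5}$ for NCCA and $n^{-3/4}$ for AD, whereas one sensor works down to $n^{-1+\epsilon}$ for every $\epsilon>0$. The percentile bandwidth of \cite{DW} keeps the width of order one and lies outside this regime. We do not treat other manifolds, nonuniform sampling, or unequal SNR exponents.
\end{rem}

\section{Proof of main theorems}\label{sec_proofs}

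\subsection{Some technical lemmas}

We first reduce $\Ab$ and $\Nb$ exactly to differential operators, and then study the coefficients of those operators.

\subsubsection{Rescaling}
Put
\[
\Lambda=\{L\theta_i\}_{i=1}^n+L\mathbb Z,\qquad \mu=K^{-1}\sum_{t\in\Lambda}\delta_t,\qquad \xi=\mu-\dd t .
\]
We identify vectors with $L$-periodic functions on $\Lambda$, and functions on $\TT$ with $L$-periodic functions on $\RR$. Lift $\Wb_k$ to $\Lambda$ by giving the weight $\Wb_k(i,j)$ to each pair of lifts at distance less than $L/2$, and weight $0$ to all other pairs. This lifts $\Ab$ and $\Nb$ without changing their action on periodic functions. Let $\sE$ denote restriction from $\RR$ to $\Lambda$.

For a function on $\RR$, or on $\Lambda$ when $r=0$, set
\[
|f|_{x,r}=\max_{j\le r}\sup_ye^{-|x-y|}|f^{(j)}(y)| .
\]
Let $\|S\|_{r\to r'}$ be the least $C$ such that $|Sf|_{x,r'}\le C|f|_{x,r}$ for all $x$ and $f$. These norms are submultiplicative. We write $\|S\|=\|S\|_{0\to0}$, which dominates the operator norm for $\|\cdot\|_\infty$. Our small parameters are
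\[
\eta=n^{-1/2}+L^{-2}\ \le\ \delta=K^{-1/2}+L^{-2}.
\]
Both are bounded by a negative power of $n$.

Let $G_k=e^{s_k\partial^2}$ be convolution with $g_k(t)=(4\pi s_k)^{-1/2}e^{-t^2/(4s_k)}$, and let $G=G_1G_2$. Bernstein's inequality gives
\[
[\xi]:=\sup\{|\xi(J)|:\ J\text{ an interval of length at most }1\}\prec K^{-1/2}.
\]
When $[\xi]\le1$, we have for every $r$
\begin{equation}\label{eq_smooth}
\|u\mapsto G_k(u\mu)\|_{0\to r}\le C_r,\qquad \|f\mapsto G_k(f\xi)\|_{1\to r}\le C_r[\xi].
\end{equation}
The second bound follows by integrating by parts. With $\nu=1/K$ and $\alpha_k=(e^{2\upsilon}-1)g_k(0)$, define, on $\RR$ or on $\Lambda$,
\[
\cW_kf=G_k(f\mu)+\alpha_k\nu f,\qquad d_k=\cW_k1 .
\]

\begin{lem}\label{lem_noise}
Write $K^{-1}e^{2\upsilon}g_k(0)\Wb_k=\cW_k+\Delta_k$. Then $\|\Delta_k\|\prec\eta$. Moreover, there is a deterministic $\bar e=\OO(\eta)$ with $\|\cW_k\Delta_21-\bar e\|_\infty\prec\eta\delta$ for $k=1,2$.
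\end{lem}

\begin{proof}
The diagonal of $\Delta_k$ vanishes. For distinct points at distance $t<L/2$, put $\bar t=(L/\pi)\sin(\pi t/L)$. Then $\bar t\ge2t/\pi$ and $\bar t^2=t^2+\OO(t^4/L^2)$. Gaussian concentration gives
\[
\upsilon\|\mathbf x_i-\mathbf x_j\|^2/p_1=\bar t^2/(4s_1)+2\upsilon+\OO_\prec\big((1+t)n^{-1/2}\big),
\]
and likewise for the second sensor. Hence
\begin{equation}\label{eq_entry}
|\Delta_k(t,t')|\prec\eta K^{-1}e^{-2|t-t'|},
\end{equation}
which proves the first claim.

Now condition on $\Lambda$. An off-diagonal entry of $\Wb_2$ has mean $\varsigma^{-p_2/2}e^{-\bar t^2/(4s_2\varsigma)}$, where $\varsigma=1+4\upsilon/p_2$. So $\Delta_2(t,t')$ has mean $K^{-1}\chi(t-t')$ off the diagonal, where $|\chi(t)|+|\chi'(t)|\le C\eta e^{-2|t|}$ apart from exponentially small jumps at $\pm L/2$. The conditional mean of $\cW_k\Delta_21$ is therefore $\int\chi+\OO_\prec(\eta K^{-1/2})$. Clip the entries of $\Delta_2$ at $n^\epsilon$ times the bound \eqref{eq_entry}; this changes the mean negligibly. The noise vector at $t'$ then affects $\cW_k\Delta_21(t)$ by at most $Cn^\epsilon\eta K^{-1}e^{-\operatorname{dist}(t,\,t'+L\mathbb Z)}$. McDiarmid's inequality bounds the fluctuation by $\OO_\prec(\eta K^{-1/2})$.
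\end{proof}

\subsubsection{Reduction to a differential operator}
Let $M$ be the Fourier multiplier $\omega^2/(1-e^{-\omega^2})$. Then
\[
M(G-I)=\partial^2,\qquad M1=1,\qquad M^{-1}=\int_0^1e^{s\partial^2}\dd s .
\]
Also let $\psi=1+w*\xi$, where $\hat w=ab(1-b)/(1-ab)$. The symbol of $M+\partial^2$ and the function $\hat w$ are analytic in $|\operatorname{Im}\omega|<\sqrt\pi$, with Gaussian decay. So their kernels, with all derivatives, are $\OO(e^{-3|t|/2})$. In particular $\|M\|_{2\to0}<\infty$.

We treat the two algorithms together by setting
\[
\begin{array}{lll}
\Sb=\Ab,&\cS=d_1^{-1}\cW_1d_2^{-1}\cW_2&\text{for AD},\\[2pt]
\Sb=\psi^{-1}\Nb\psi,&\cS=\psi^{-1}d_1^{-1}\cW_1\cW_2d_2^{-1}\psi\quad&\text{for NCCA}.
\end{array}
\]
Here functions act by multiplication, and $\cS$ acts on functions on $\RR$. Let $\sJ_ku=G_k(u\mu)/G_k\mu$, and put
\[
\sJ=\sJ_1\sE\sJ_2,\qquad Q_k=\sJ_k\sE,\qquad Q=\sJ\sE=Q_1Q_2,\qquad \Rb=\Sb-\sE\sJ .
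\]
Note that $\sJ1=1$. By \eqref{eq_smooth} and Lemma \ref{lem_noise}, $\|\sJ\|_{0\to r}\le C_r$ with high probability, and
\begin{equation}\label{eq_small}
\|Q-G\|_{1\to2}\prec K^{-1/2},\qquad \|\Rb\|+\|\cS-Q\|\prec\delta,\qquad \|\Sb\sE-\sE\cS\|\prec\eta .
\end{equation}
Define $\tE=(I-\Rb)^{-1}\sE$, $P=\sJ\tE$ and $\cB=M(P-G)$. Then
\begin{equation}\label{eq_B}
M(P-I)=\partial^2+\cB,\qquad \|\cB\|_{1\to0}\prec\delta .
\end{equation}

\begin{lem}\label{lem_fact}
Let $\cB$ be any operator for which $\varepsilon=\|\cB\|_{1\to0}$ is small enough. There are continuous functions $v,q$ and an operator $T$, with $\|v\|_\infty+\|q\|_\infty+\|T\|\le C\varepsilon$, such that
\[
\partial^2+\cB=(I+T)\cL,\qquad \cL=\partial^2-v\partial+q .
\]
The map $\cB\mapsto(v,q)$ is analytic and Lipschitz for $\|\cdot\|_\infty$, and commutes with translations. Reflecting $\cB$ replaces $(v(x),q(x))$ by $(-v(-x),q(-x))$. Finally,
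\begin{equation}\label{eq_qB}
\|q-\cB1\|_\infty\le C\varepsilon\|\cB1\|_\infty .
\end{equation}
\end{lem}

\begin{proof}
For $(v,q)$ in a small ball of bounded continuous functions, let $\mathsf c_x,\mathsf s_x$ solve $\cL f=0$ with Cauchy data $(1,0)$ and $(0,1)$ at $x$. Their Volterra series converge in the $C^1$ norm with weight $e^{-|y-x|/2}$. In that norm they are bounded and analytic in $(v,q)$, uniformly in $x$. The equations
\begin{equation}\label{eq_fix}
v(x)=-(\cB\mathsf s_x)(x),\qquad q(x)=(\cB\mathsf c_x)(x)
\end{equation}
therefore define a contraction with constant $C\varepsilon$. Its fixed point has the stated size, regularity and symmetries.

Let $I_xh(y)=\int_x^y\mathsf s_z(y)h(z)\dd z$, so that $|I_xh|_{x,1}\le C|h|_{x,0}$. Variation of constants gives
\[
f=f(x)\mathsf c_x+f'(x)\mathsf s_x+I_x\cL f .
\]
Apply $\cB$ and evaluate at $x$. This yields $\cB f=qf-vf'+T\cL f$ with $Th(x)=(\cB I_xh)(x)$, which is the factorization. Taking $f=1$ gives $\cB1=(I+T)q$, and hence \eqref{eq_qB}.
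\end{proof}

Apply the lemma to \eqref{eq_B}. The functions $v,q$ are $L$-periodic. Put
\[
V(x)=\int_0^xv,\qquad \sH=(I+T)^{-1}M\sJ(I-\Rb)^{-1}.
\]
Since $\Sb-I=\sE\sJ-(I-\Rb)$, we have $\sJ(I-\Rb)^{-1}(\Sb-I)=(P-I)\sJ$ and $(\Sb-I)\tE=\sE(P-I)$. We obtain the exact identities
\begin{align}
\sH(\Sb-I)&=\cL\sJ,\label{eq_I1}\\
(\Sb-I)\tE&=\sE M^{-1}(I+T)\cL .\label{eq_I2}
\end{align}
With high probability $\|\sH\|\le C$, and $\sH1=1+\OO_\prec(\delta)$. Therefore
\begin{equation}\label{eq_I3}
\|\sH\sE f-f\|_\infty\le\OO_\prec(\delta)\|f\|_\infty+C\|f'\|_\infty .
\end{equation}

\begin{lem}\label{lem_markov}
For AD, $q=0$. The invariant probability density of $\cL$ on $\RR/L\mathbb Z$ is
\begin{equation}\label{eq_m}
m(x)\propto\int_x^{x+L}e^{V(y)-V(x)}\dd y,
\end{equation}
and $m'+vm$ is constant. Let $\mathfrak c=\boldsymbol\pi((\Ab-I)t)$ be the mean displacement in one stationary step, where $t$ is the identity function on $\Lambda$. For some $Z=1+\OO(\|T\|)$ and all periodic $u,f$,
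\begin{equation}\label{eq_pi}
\boldsymbol\pi(u)=\frac{m(\sH u)}{m(\sH1)},\qquad \boldsymbol\pi\big(\sE M^{-1}(I+T)f\big)=Zm(f),\qquad \mathfrak c=-Zm(v).
\end{equation}
\end{lem}

\begin{proof}
We have $\Rb1=0$, so $\tE1=1$, $\cB1=0$ and $q=0$. Differentiating \eqref{eq_m} shows that $m'+vm$ is constant, which is invariance. By \eqref{eq_I1}, $m\circ\sH$ is a left null vector of $\Ab-I$. By \eqref{eq_I2}, $\boldsymbol\pi\circ\sE M^{-1}(I+T)$ annihilates the range of $\cL$, which is the kernel of $m$. Taking $f=1$ estimates $Z$. For the last identity, apply \eqref{eq_I2} to $f(x)=x$ and note that $\tE f-t$ is periodic.
\end{proof}

\subsubsection{Two probabilistic estimates}
A \emph{form} of degree $r$ is a function
\[
\Phi(x)=\int h(x-y_1,\dots,x-y_r)\,\xi(\dd y_1)\cdots\xi(\dd y_r),
\]
where the kernel $h$ is real, symmetric, Schwartz and independent of $n$. Integration by parts gives $\|\Phi\|_\infty\le C[\xi]^r$.

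Call a random periodic function $\cX$ \emph{local} if, for all $\epsilon,D>0$, it is with high probability uniformly within $n^{-D}$ of a function whose value at $x$ depends only on the samples within distance $n^\epsilon$ of $x$ and on their noise vectors. We require the same in the \emph{Poisson model}, in which the number of samples is Poisson with mean $n$ and all parameters are unchanged. The preceding estimates hold in that model too.

Forms are local, and so are $v$ and $q$. Indeed, cut off smoothly, at distance $n^{\epsilon/2}$, all kernels entering $\cB$, including those in the degrees and in $\psi$. They are $\OO(e^{-3|t|/2})$ while the norms use the weight $e^{|t|}$, so this changes $\cB$ by less than any power of $n$. Then stop the Neumann series for $(I-\Rb)^{-1}$ and the iteration of \eqref{eq_fix} after a fixed number of steps. Each step gains a factor $\OO_\prec(\delta)$ and adds $\OO(n^{\epsilon/2})$ to the range.

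In both models, the joint law of the positions and affinities is invariant under rotations and reflections of the circle, because the noise is isotropic.

\begin{lem}\label{lem_local}
Let $\cX$ be local and translation equivariant. Suppose $\|\cX\|_\infty\prec\varepsilon$ in both models, where $n^{-C}\le\varepsilon\le n^{-c}$. Then there is a deterministic $\bar\cX\prec\varepsilon$ with
\[
\sup_{0\le x\le\ell}\Big|\int_0^x(\cX-\bar\cX)\Big|\prec\varepsilon\sqrt\ell\qquad(1\le\ell\le L).
\]
If reflection changes the sign of $\cX(0)$, then $\bar\cX=0$.
\end{lem}

\begin{proof}
Work in the Poisson model. Let $\bar\cX$ be the mean of $\cX(0)$ clipped to $[-1,1]$, with value $0$ where it is undefined. This mean vanishes in the odd case. Clip the local approximation at $n^\epsilon\varepsilon$; its mean is $\bar\cX+\OO(n^{-D})$. Its integrals over consecutive intervals of length about $3n^\epsilon$ split into three families of independent variables. Hoeffding's inequality and a union bound give the estimate. Conditioning on having exactly $n$ samples multiplies failure probabilities by only $\OO(\sqrt n)$.
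\end{proof}

\begin{lem}\label{lem_clt}
Let $\Phi$ be a form of degree $r=2$, with $\bar\Phi=(2\pi K)^{-1}\int\hat h(\omega,-\omega)\dd\omega$, or a form of degree $r=3$ with odd kernel, with $\bar\Phi=0$. Fix $\theta_0>0$ and let $n^c\le\ell\le L/\theta_0$. Then $K^{r/2}\ell^{-1/2}\int_0^{\ell\theta}(\Phi-\bar\Phi)$ converges in law in $C[0,\theta_0]$ to $\kappa B(\theta)$, where
\[
\kappa^2=\frac{r!}{(2\pi)^{r-1}}\int_{\omega_1+\dots+\omega_r=0}|\hat h|^2\,\dd\omega_1\cdots\dd\omega_{r-1}.
\]
\end{lem}

\begin{proof}
Start in the Poisson model, where $\mathbb E\Phi=\bar\Phi+\OO(n^{-D})$. The $j$-th joint cumulant of $\sqrt K\xi$ tested against $f_1,\dots,f_j$ on $\RR/L\mathbb Z$ is $K^{1-j/2}\int f_1\cdots f_j$ for $j\ge2$, and is zero for $j=1$. For an arc $J$, put $S(J)=K^{r/2}\int_J(\Phi-\mathbb E\Phi)$. Joint cumulants of these variables are finite sums over connected partitions of the integration variables. The kernels are Schwartz, so each cumulant involving $S(J)$ is $\OO(|J|)$. After normalization, all cumulants of order at least three therefore tend to zero. Also $\mathbb ES(J)^4\le C|J|^2$; for $|J|\le1$ this follows from the bounded fourth moment of $K^{r/2}\Phi$. This gives tightness.

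In the covariance, partitions other than pairings carry a negative power of $K$. For $r=3$, a pairing with one cross pair has total integral $(\iint h(y,y,z)\dd y\dd z)^2$, which is $0$ by oddness. The $r!$ pairings with $r$ cross pairs give $\kappa^2|J\cap J'|+\OO(1)$ for $\operatorname{Cov}(S(J),S(J'))$, by Plancherel's theorem. This proves the Poisson statement. The same computation shows joint convergence with the standardized number $Z$ of samples in an arc of length comparable to $\ell$, and shows that $Z$ is independent of $B$ in the limit.

Now fix the sample size, and suppose first that $\theta_0\ell\le(1-\epsilon)L$. Up to a negligible error, the process depends only on the samples in a slightly larger arc, whose relative length $\lambda$ is bounded away from $1$. By the local limit theorem, the law of those samples has density
\[
(1-\lambda)^{-1/2}e^{-\lambda Z^2/(2-2\lambda)}+\oo(1)
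\]
with respect to the Poisson law, with a uniform error. By the independence just noted, the limit is unchanged. In general, rotation invariance gives tightness on the last piece of the interval, and we let $\epsilon\to0$.
\end{proof}

\subsubsection{The coefficients}

\begin{lem}\label{lem_v}
For both algorithms there is a form $v_3$ of degree $3$, with odd kernel $h$, such that
\begin{equation}\label{eq_V}
\sup_{0\le x\le\ell}\Big|V(x)-\int_0^xv_3\Big|\prec K^{-1/2}+\sqrt\ell\,(K^{-2}+\eta)\qquad(1\le\ell\le L).
\end{equation}
For AD, $\hat h=-\ii\Psi/3$ on the plane $\omega_1+\omega_2+\omega_3=0$.
\end{lem}

\begin{proof}
\emph{Step 1: expansion.} Put $\cB^0=M\big(Q(I-\cS+Q)^{-1}-G\big)$. We have
\[
\tE-\sE(I-\cS+Q)^{-1}=(I-\Rb)^{-1}(\Sb\sE-\sE\cS)(I-\cS+Q)^{-1}.
\]
So \eqref{eq_small} gives $\|\cB-\cB^0\|\prec\eta$. If $v^0$ is the coefficient that Lemma \ref{lem_fact} assigns to $\cB^0$, then
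\begin{equation}\label{eq_v0}
\|v-v^0\|_\infty\prec\eta .
\end{equation}
Regard $\xi$ and $\nu$ as free variables with $[\xi]+|\nu|$ small. By \eqref{eq_smooth}, $\cS$ and $Q$ are convergent power series in them, in the norms $\|\cdot\|_{1\to1}$ and $\|\cdot\|_{1\to2}$ respectively. Both equal $G$ at the origin. So $\cB^0$ and $v^0$ are power series without constant term, and uniformly on $\RR$
\begin{equation}\label{eq_taylor}
v=v_1+v_2+v_3+\nu(\tilde v_0+\tilde v_1)+\OO_\prec(K^{-2}+\eta).
\end{equation}
The subscripts give the degree in $\xi$.

Each coefficient is a form. To see this, consider the functions
\[
H(x,y)=\int h(y-x;\,x-y_1,\dots,x-y_r)\,\xi(\dd y_1)\cdots\xi(\dd y_r),\qquad r\geq0,
\]
where $h$ is smooth and each Schwartz seminorm of each $\partial_t^jh(t;\cdot)$ grows at most polynomially in $t$. This class contains $1$ and is closed under products, $\partial_y$, $\int_x^y$, and $H\mapsto H(y,y)$. For Schwartz $\varphi$, it is also closed under $H\mapsto\varphi*H$ and $H\mapsto\varphi*(H\xi)$ in the variable $y$. The Taylor coefficients of $\mathsf c_x(y)$, $\mathsf s_x(y)$ and the fixed point \eqref{eq_fix} for $\cB^0$ are computed recursively by these operations.

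\emph{Step 2: the terms of degree at most two.} By reflection symmetry, all kernels in \eqref{eq_taylor} are odd, and $\tilde v_0=0$. The Fourier transform of an odd symmetric kernel of degree $1$ or $2$ vanishes where $\sum\omega_j=0$. In degree $2$ this holds because $\hat h(\omega,-\omega)=\hat h(-\omega,\omega)=-\hat h(\omega,-\omega)$. So $\hat h/(\ii\sum\omega_j)$ is Schwartz, and the form is the derivative of a form. Thus $v_1+v_2+\nu\tilde v_1=\Gamma'$ with $\|\Gamma\|_\infty\prec K^{-1/2}$. The function $v-\Gamma'-v_3$ is local, odd under reflection, and $\OO_\prec(K^{-2}+\eta)$. Lemma \ref{lem_local} gives \eqref{eq_V}.

\emph{Step 3: the cubic term for AD.} We identify $h$ by testing $v^0$ on smooth environments. Let $\nu=0$, and let $\xi$ be a real trigonometric polynomial of fixed period and of size $\varepsilon\to0$. Write $\langle\cdot\rangle$ for the mean over a period. The proof of Lemma \ref{lem_markov} applies to the Markov operator $\Sb=\cS=Q$, with $\sE=I$ and $\Rb=0$. Integrate the identity $m'+v^0m=\text{const}$ over a period, once as it stands and once after division by $m$. As $m$ is constant up to a factor $1+\OO(\varepsilon)$, this gives
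\[
\langle v^0\rangle=(1+\OO(\varepsilon))\,m(v^0)=-(1+\OO(\varepsilon))\,\mathfrak c .
\]
By Step 2, $\mathfrak c=-\langle v_3\rangle+\OO(\varepsilon^4)$.

Write the stationary density of $Q_1Q_2$ as a multiple of $\mu\,(G_1\mu)f$ with $\langle f\rangle=1$. Write its image under $Q_1$ as the same multiple of $\mu\,(G_2\mu)\tilde f$. The functions $f,\tilde f$ are analytic in $\xi$, because the eigenvalue $1$ is simple. With $U=\mu f$ and $\widetilde U=\mu\tilde f$, stationarity reads $G_1U=(G_2\mu)\tilde f$ and $G_2\widetilde U=(G_1\mu)f$. Equivalently,
\begin{equation}\label{eq_U}
U-G_2\widetilde U=(\xi-G_1\xi)f,\qquad \widetilde U-G_1U=(\xi-G_2\xi)\tilde f .
\end{equation}
The mean step of $Q_k$ is $2s_k(G_k\mu)'/G_k\mu$. Hence
\begin{equation}\label{eq_c}
\mathfrak c=(2+\OO(\varepsilon))\,\big\langle s_1U(G_1\xi)'+s_2\widetilde U(G_2\xi)'\big\rangle .
\end{equation}
The resulting identity between cubic terms extends to complex $\xi$. Take $\xi=\sum_{l=1}^3\varepsilon_le^{\ii\omega_lx}$, where the $\omega_l$ are nonzero, commensurable and sum to zero. By \eqref{eq_U}, the coefficients of $\varepsilon_le^{\ii\omega_lx}$ in $f$ and $\tilde f$ are $F_l$ and $\widetilde F_l$ from \eqref{eq_F}. The coefficients of $\varepsilon_i\varepsilon_je^{-\ii\omega_lx}$ in $U$ and $\widetilde U$ are then
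\[
\frac{X_l+b_l\widetilde X_l}{1-a_lb_l}\qquad\text{and}\qquad\frac{\widetilde X_l+a_lX_l}{1-a_lb_l}.
\]
The coefficient of $\varepsilon_1\varepsilon_2\varepsilon_3$ is thus $2\ii\Psi$ in \eqref{eq_c}, and it is $6\hat h$ in $\langle v_3\rangle$. Continuity extends $\hat h=-\ii\Psi/3$ to the whole plane.
\end{proof}

\begin{lem}\label{lem_q}
For NCCA, $\|\Sb1-1\|_\infty+\|q\|_\infty\prec\delta^2$. There is a form $q_2$ of degree $2$, whose kernel satisfies $\hat h(\omega,-\omega)=\Theta(\omega)$, such that $\|q-q_2\|_\infty\prec K^{-3/2}+\eta\delta$.
\end{lem}

\begin{proof}
Put $e=\Delta_21$. Expanding the degrees gives
\[
\Ab_2^\top\psi=\cW_2d_2^{-1}\psi+(I-\cW_2)e+\OO_\prec(\eta\delta).
\]
This vector is $1+\OO_\prec(\delta)$, while $\Ab_1-d_1^{-1}\cW_1$ kills constants and has norm $\OO_\prec(\eta)$. By Lemma \ref{lem_noise},
\[
\Sb1-\sE\cS1=\cW_1(I-\cW_2)e+\OO_\prec(\eta\delta)=\OO_\prec(\eta\delta).
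\]

Next expand $\cS1$, which equals $1$ when $\xi=0$, for every $\nu$. Set $\nu=0$. The linear part of $G_2(\mu\psi/d_2)$ has symbol $b(1-b+\hat w)=\hat w/a$. Its quadratic part has symbol $(\hat w-b)(1-b)$ at $(\omega,-\omega)$. After applying $Q_1$, the linear part is $w*\xi$, which cancels against $\psi^{-1}$. The quadratic symbol at $(\omega,-\omega)$ becomes
\[
(\hat w-b)(1-b)+(1-a^2)\hat w/a=\Theta .
\]
Thus $\Rb1=\Sb1-1=\sE\Phi+\OO_\prec(K^{-3/2}+\eta\delta)$, where $\Phi$ is a form of degree $2$ with this symbol. Since $\cB1=M\sJ(I-\Rb)^{-1}\Rb1$, the bounds \eqref{eq_small} and \eqref{eq_qB} prove the claim with $q_2=MG\Phi$. The multiplier $MG$ equals $1$ at frequency $0$, so it does not change the symbol at $(\omega,-\omega)$.
\end{proof}

\subsubsection{From coefficients to spectra}
Given a length $\ell$ and a constant $\bar q$, put
\begin{equation}\label{eq_VY}
V_n(\theta)=V(\ell\theta),\qquad Y_n(\theta)=\ell\int_0^{\ell\theta}e^{-V}(q-\bar q).
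\end{equation}
When these processes, suitably normalized, converge in law, we use Skorokhod's theorem to make them converge almost surely, and draw the data from their conditional law. By the Borel--Cantelli lemma, each high probability bound then holds for all large $n$.

\begin{lem}\label{lem_spec}
Take $\ell=L$. Suppose $(V_n,Y_n)\to(V_\infty,Y_\infty)$ uniformly on $[0,1]$, where $V_\infty=0$ or $Y_\infty=0$. Suppose also that $(1+L^2|\bar q|)\varepsilon_n\to0$, where $\varepsilon_n=n^\epsilon\delta+L^{-1}$ for some $\epsilon>0$. Then
\[
\mathcal A_n:=L^2\big((1+\bar q)I-\Sb\big)\rightsquigarrow\cH_{V_\infty,Y_\infty}.
\]
\end{lem}

\begin{proof}
In the variable $\theta=x/L$ we have $-L^2(\cL-\bar q)=\cH_{V_n,Y_n}$. Let $z=1+\ii$. By Section \ref{sec_rough}, $\cR_n=(\cH_{V_n,Y_n}+z)^{-1}$ converges to $\cR=(\cH_{V_\infty,Y_\infty}+z)^{-1}$ in norm from $C(\TT)$ to $C^1(\TT)$.

For any vector $u$, put $f=(\mathcal A_n+z)u$ and $\phi=\sJ u$. By \eqref{eq_I1} and the definition of $\Rb$,
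\[
\phi=\cR_n\big[\sH f+(z+L^2\bar q)(\phi-\sH u)\big],\qquad u-\sE\phi=\Rb u-\bar qu+L^{-2}(f-zu).
\]
The second identity and \eqref{eq_I3} give
\[
\|u-\sE\phi\|_\infty+\|\phi-\sH u\|_\infty\le C\varepsilon_n\big(\|u\|_\infty+\|f\|_\infty+\|\phi\|_{C^1(\TT)}\big).
\]
Insert this in the first identity and absorb the small terms. We get $\|u\|_\infty+\|\phi\|_{C^1(\TT)}\le C\|f\|_\infty$. So $\mathcal A_n+z$ is invertible, and in the $\ell^\infty$ operator norm
\[
(\mathcal A_n+z)^{-1}=\sE\cR\sH+\oo(1).
\]
By \eqref{eq_I3}, also $\sH\sE\cR\to\cR$ in norm on $C(\TT)$. The operators $\sE\cR\sH$ and $\sH\sE\cR$ have the same nonzero eigenvalues with the same multiplicities, and
\[
(\lambda-\sE\cR\sH)^{-1}=\lambda^{-1}\big(I+\sE\cR(\lambda-\sH\sE\cR)^{-1}\sH\big).
\]
Hence the resolvents of $(\mathcal A_n+z)^{-1}$ are eventually bounded on each compact subset of the resolvent set of the compact operator $\cR$. Let $\Pi$ be the Riesz projection of $\cR$ at a nonzero eigenvalue. Contour integration shows that the corresponding projection $\Pi_n$ of $(\mathcal A_n+z)^{-1}$ has the same rank and equals $\sE\Pi\sH+\oo(1)$. For $f$ in the range of $\Pi$, this gives $\Pi_n\sE f=\sE f+\oo(1)$.
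\end{proof}

\subsection{Proof of Theorem \ref{thm_single}}

The reduction did not use independence of the two sensors. Apply it to $\Ab_k^2$, for which $L^2=1/(2\tau_k)$. This chain is reversible, with $\boldsymbol\pi(i)=(1+\oo(1))/n$ uniformly. So $\mathfrak c=0$, and Lemma \ref{lem_markov} gives $m(v)=0$. The constant $m'+vm$ is therefore zero, and $m\propto e^{-V}$.

In the middle identity of \eqref{eq_pi}, let $f$ be the periodization of a fixed nonnegative bump of integral one centered at $x$. Since $|Tf(y)|\le C\|T\|e^{-\operatorname{dist}(y,\,x+L\mathbb Z)}$, the left side is $(1+\oo(1))/L$. Since $\|v\|_\infty\to0$, the right side is $(1+\oo(1))m(x)$. Both estimates are uniform in $x$, so $\sup_{[0,L]}|V|\to0$. Lemma \ref{lem_spec} gives $(2\tau_k)^{-1}(I-\Ab_k^2)\rightsquigarrow-\partial^2$. The first claim follows because $\Ab_k$ is diagonalizable with spectrum in $[0,1]$.

If $s_1=s_2$, then $\Ab$ and $\Ab_1^2$ have the same $v^0$. By \eqref{eq_v0}, their coefficients $v$ differ by a local odd function of size $\OO_\prec(\eta)$. By Lemma \ref{lem_local}, their potentials $V$ differ by
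\begin{equation}\label{eq_eta}
\OO_\prec(\sqrt L\,\eta)=\OO_\prec(K^{-1/2}+L^{-3/2}).
\end{equation}
Lemma \ref{lem_spec} now applies to $\Ab$. \qed

\subsection{Proof of Theorem \ref{thm_AD}}

The function $\Psi$ is symmetric in the two sensors, so to prove $\kappa_A>0$ we may assume $s_1<s_2$. Evaluate at $(\omega,\omega,-2\omega)$ and let $\omega\to\infty$. Then $b_1=\oo(a_1)$, $a_3=a_1^4$ and $X_1=X_2\sim-a_1$, and all $X_l,\widetilde X_l$ are $\OO(a_1)$. Hence $\Psi\sim-2s_1\omega a_1^2\neq0$, so $\kappa_A>0$.

Take $\ell=L$ and $\bar q=0$ in \eqref{eq_VY}, so that $Y_n=0$. For $\Phi=v_3$, the constant in Lemma \ref{lem_clt} is $\kappa_A$, and $\kappa_A\sqrt{L/K^3}=\beta_n$. By \eqref{eq_V} and \eqref{eq_eta}, on a suitable probability space,
\begin{equation}\label{eq_main}
V_n=\beta_n(B+\oo(1))+\oo(1)\qquad\text{uniformly on }[0,1].
\end{equation}

\vspace{4pt}\noindent{\bf Cases (1) and (2).} The convergence follows from \eqref{eq_main} and Lemma \ref{lem_spec}. For $V(\theta)=\theta$, the operator $\cH_{V,0}=-\partial^2+\partial$ has the eigenvalue $4\pi^2+2\pi\ii$. By continuity of the resolvent, a non-real eigenvalue persists on a uniform neighborhood of this $V$. The path $\beta B$ lies in that neighborhood with positive probability.

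\vspace{4pt}\noindent{\bf Case (3a).} Here $\beta_n$ grows like a power of $n$, so polynomial factors are $e^{\oo(\beta_n)}$. Let $\Ab u=\lambda u$ with $\lambda\ne1$ and $\|u\|_\infty=1$, and put $\phi=\sJ u$. By \eqref{eq_I1},
\begin{equation}\label{eq_eig}
(e^{-V}\phi')'=(\lambda-1)e^{-V}\sH u,\qquad \|u-\sE\phi\|_\infty\le|1-\lambda|+\oo(1).
\end{equation}
The real and imaginary parts of $\phi'$ each vanish somewhere in $[0,L]$. Hence $\|\phi'\|_\infty\le CL|1-\lambda|e^{\max V_n-\min V_n}$. On the other hand, $\boldsymbol\pi(u)=0$ forces the range of $u$ to have diameter at least $1$. So $L\|\phi'\|_\infty\ge1-2|1-\lambda|-\oo(1)$. These two bounds give the right-hand inequality in (3a).

For the left-hand inequality, fix disjoint closed intervals $J_1<\dots<J_{2j}$ in $(0,1)$. Almost surely $B$ does not attain its maximum over $J_l$ at an endpoint. So there are $c>0$ and smooth cutoffs $0\le\chi_l\le1$, supported in $J_l$, such that $\chi_l=1$ wherever $B\ge\max_{J_l}B-3c$ in $J_l$. In the variable $x\in[0,L]$, put
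\[
f_l(x)=\int_0^x\chi_le^V\Big/\int_0^L\chi_le^V .
\]
Then $\cL f_l=\chi_l'e^V/\int\chi_le^V$. By \eqref{eq_main} and $\|v\|_\infty\le1$, we get $\|\cL f_l\|_\infty\le e^{-2c\beta_n}$ for large $n$.

For $l\le j$, the functions $\varphi_l=f_{2l-1}-f_{2l}$ extend periodically, take values in $[0,1]$ and have disjoint supports. Each equals $1$ at some sample $i_l$. The vectors $u_l=\tE\varphi_l=\sE\varphi_l+\oo(1)$ satisfy $\|(\Ab-I)u_l\|_\infty\le Ce^{-2c\beta_n}$, by \eqref{eq_I2}.

Since $\Ab$ need not be normal, we pass from these vectors to eigenvalues through a trace. Let $\varepsilon=e^{-c\beta_n}$, and consider the stochastic matrix $\mathbf G=\varepsilon(\varepsilon+I-\Ab)^{-1}$. We have $\mathbf Gu_l-u_l=\varepsilon^{-1}\mathbf G(\Ab-I)u_l=\oo(1)$. So row $i_l$ of $\mathbf G$ gives mass $1-\oo(1)$ to the support of $\varphi_l$. Now $\mathbf G$ is a multiple of the Green function of a killed chain, so $\mathbf G(i,i)\ge\mathbf G(i',i)$ by the strong Markov property. Summing over the disjoint supports, and using $\operatorname{Re}(1-\lambda_i)\ge0$, we find
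\[
j-\oo(1)\le\operatorname{tr}\mathbf G=\sum_{i=1}^n\frac{\varepsilon}{\varepsilon+1-\lambda_i}\le j-1+\frac{n\varepsilon}{|1-\lambda_j|}.
\]
Thus $|1-\lambda_j|\le2ne^{-c\beta_n}$ for large $n$.

\vspace{4pt}\noindent{\bf Case (3b).} Choose $r\in(0,1/4)$ so that $B$ oscillates by at most $c_j/2$ on intervals of length $r$. Let $\mathcal Z_j$ be the set of $\theta\in\TT$ with $B(\theta)=\max_{[\theta-r,\theta+r]}B$. Distinct local maxima of a Brownian path have distinct values. So the points of $\mathcal Z_j$ are at least $r$ apart, and the set is finite.

Fix a closed arc disjoint from $\mathcal Z_j$. By compactness there is $c'>0$ such that each $\theta$ in the arc has a point $\theta'$ within distance $r$ with $B(\theta')\ge B(\theta)+c'$. Integrate \eqref{eq_eig} from $L\theta'$ to $L\theta$, and use $\|\phi'\|_\infty\le\|\sJ\|_{0\to1}\le C$. This gives
\[
|\phi'(L\theta)|\le Ce^{-(c'-\oo(1))\beta_n}+CLe^{-(c_j/2-\oo(1))\beta_n}=\oo(1/L).
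\]
The claim follows since $u=\sE\phi+\oo(1)$.

\vspace{4pt}\noindent{\bf Case (3c).} By \eqref{eq_pi} and \eqref{eq_I3}, $\boldsymbol\pi(\sE f)=m(f)+\oo(1)$ for $f\in C^1(\TT)$. By \eqref{eq_m}, \eqref{eq_main} and Laplace's method, $m$ concentrates at the starting points of the arcs over which the increment of $B$ is largest. Such an arc is neither empty nor the full circle, because $B$ is not monotone. A continuous Gaussian process on a $\sigma$-compact metric space, whose differences all have positive variance, almost surely has at most one maximizer \cite[Lemma 2.6]{KP}. Applied to the increments over proper arcs, this gives uniqueness. \qed

\subsection{Proof of Theorem \ref{thm_NCCA}}

Since $\psi\to1$ uniformly, it suffices to study $\Sb$. Let $\bar q$ be the sum of the constants that Lemma \ref{lem_clt} assigns to $q_2$ and Lemma \ref{lem_local} assigns to $q-q_2$. Put $\rho_n=1+\bar q$. This has the stated form, by Lemma \ref{lem_q} and the bound $\eta\delta\le K^{-1}L^{-1/2}+2L^{-2}\delta$.

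In \eqref{eq_VY}, take $\ell=L$ and $\theta_0=1$ if $\zeta\le9/5$. Otherwise take $\ell=K^{2/3}=\oo(L)$ and any fixed $\theta_0$. In both cases $\ell\le C\min\{L,K^{2/3}\}$. On $[0,\theta_0]$, Lemmas \ref{lem_v} and \ref{lem_local} give $|V_n|\prec K^{-1/2}+L^{-3/2}$. Lemmas \ref{lem_q} and \ref{lem_local} then give
\[
\Big|Y_n(\theta)-\ell\int_0^{\ell\theta}(q_2-\bar q_2)\Big|\prec\ell^2\delta^2(K^{-1/2}+L^{-3/2})+\ell^{3/2}(K^{-3/2}+\eta\delta).
\]
The right side is $\OO(K^{-1/6}+L^{-1/2})$. By Lemma \ref{lem_clt}, on a suitable probability space,
\begin{equation}\label{eq_Y}
V_n\to0,\qquad Y_n=\kappa_N\ell^{3/2}K^{-1}B+\oo(1)\qquad\text{uniformly on }[0,\theta_0].
\end{equation}

\vspace{4pt}\noindent{\bf Cases (1) and (2).} Here $\kappa_N\ell^{3/2}/K=\beta_n'$. Since $L\le CK^{2/3}$, we also have $(1+L^2|\bar q|)(\delta+L^{-1})=\OO(K^{-1/6}+L^{-1})$. So Lemma \ref{lem_spec} applies.

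\vspace{4pt}\noindent{\bf Case (3).} Now $\delta\asymp K^{-1/2}$, and $Y_n\to\kappa_NB$ locally uniformly on $[0,\infty)$. Let $(\lambda,u)$ be the Perron pair of $\Sb$ with $\max u=1$, and let $\phi=\sJ u$, so that $0\le\phi\le1$. The eigenvalue lies between the extreme row sums, so $|\lambda-1|\prec\delta^2$. From $\cL\phi=(\lambda-1)\sH u$ and $\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty$ we get $\|\phi'\|_\infty\prec\delta$. Also $u=\sE\phi+\OO_\prec(\delta)$, and hence $\sH u=\phi+\OO_\prec(\delta)$ by \eqref{eq_I3}. Put $\mathcal E_n=\ell^2(\lambda-\rho_n)$. In the variable $\theta=x/\ell\in[0,\theta_0]$,
\begin{equation}\label{eq_loc}
(e^{-V_n}\phi')'+Y_n'\phi-\mathcal E_ne^{-V_n}\phi=\OO_\prec(\ell^2\delta^3)=\oo(1).
\end{equation}

We test this equation twice, with $\theta_0>3$. First multiply by $\chi^2\phi$, where $\chi$ is a cutoff supported in $(0,3)$ and equal to $1$ on $[1,2]$. Integration by parts and the Cauchy--Schwarz inequality give
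\begin{equation}\label{eq_cacc}
\mathcal E_n\int e^{-V_n}\chi^2\phi^2\le C\Big(1+\sup_{[0,3]}Y_n^2\Big).
\end{equation}
Next let $\mathcal E_n^*$ and $f_n\ge0$ be the top eigenvalue and normalized eigenfunction of $e^{V_n}[\partial e^{-V_n}\partial+Y_n']$ on $[0,\theta_0]$, with Dirichlet conditions. Multiply \eqref{eq_loc} by $f_n$. The boundary terms in Green's formula are nonnegative, so
\begin{equation}\label{eq_green}
(\mathcal E_n^*-\mathcal E_n)\int e^{-V_n}f_n\phi\le\oo(1).
\end{equation}
By the Rayleigh principle, \eqref{eq_system} and \eqref{eq_Y}, the pair $(\mathcal E_n^*,f_n)$ converges to the top Dirichlet eigenpair $(\mathcal E^*,f)$ of $\partial^2+\kappa_NB'$, with $f_n\to f$ uniformly. The function $f$ is positive on $(0,\theta_0)$. Use \eqref{eq_green} when $\mathcal E_n\le\mathcal E^*-1$, and \eqref{eq_cacc} otherwise. If $\mathcal E^*>1$, we obtain
\[
\limsup_n\int_1^2\phi^2\le\frac{C(1+\sup_{[0,3]}B^2)}{\mathcal E^*-1}.
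\]
The Rayleigh quotients of disjoint translates of one bump function are i.i.d.\ nondegenerate Gaussians. Hence $\mathcal E^*\to\infty$ almost surely as $\theta_0\to\infty$, and $\int_1^2\phi^2\to0$. Rotation invariance and $0\le\phi\le1$ now give $L^{-1}\int_0^L\phi^2\dd x\to0$ in probability. Since $[\xi]$, $\|\dd\phi/\dd x\|_\infty$ and $\|u-\sE\phi\|_\infty$ all tend to zero, so does $n^{-1}\sum_iu(i)^2$. \qed

\end{document}
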